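# The Cost of Exact Finite-State Approximation of Attachment Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Attachment ambiguity can make the language of a self-embedding grammar regular, and one would like a finite-state approximation to be exact in that case. We determine the cost of exactness for context-free grammars extended with a finite set of modifiers that may attach anywhere. If every long enough string contains a modifier, the language is regular, by a theorem of Ehrenfeucht, Haussler and Rozenberg. We construct one fixed grammar over $\{a,b\}$ which, with the three modifiers $ab$, $a^{4k+20}$ and $b^{4k+20}$, requires more than $F_{\varepsilon_0}(k)$ states for every $k\ge2$. This fast-growing function exceeds every function provably total in Peano arithmetic. We also give an exact algorithm for the whole class, whose output size matches this bound up to a primitive recursive change of argument. For grammars in the class that consist of modifiers alone, the worst-case cost is a tower of exponentials of polynomial height.

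## 1 Motivation

Pereira and Wright [12] approximate a context-free grammar (CFG) by a finite-state acceptor (FSA) for a superset of its language. Their method is *exact*, meaning that it adds no strings, on grammars built from left-linear and right-linear components. It is also exact on some self-embedding grammars with the systematic attachment ambiguities studied by Church and Patil [6]. They leave the extent of this second phenomenon uncharacterized, and note that by Ullian's theorem [19] no algorithm is exact on every grammar of a regular language.

Ullian's theorem leaves open the hope that a better method, perhaps with a finer equivalence on parser stacks, could be exact whenever regularity is due to freedom of attachment. We test that hope on a simple model. An *attachment grammar* consists of a context-free *core* and finitely many strings, the *modifiers*, which may be inserted at any position, including inside one another. If the modifiers are *unavoidable*, so that every long enough string contains one, the language is regular whatever the core [7]. This condition can be checked in polynomial time.

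We will see that an exact algorithm for this class exists, and that it can be expressed by unfolding and flattening as in [12]. However, our main result (Proposition 4) shows that any such algorithm must produce automata whose size grows like $F_{\varepsilon_0}$, far faster than Ackermann's function. This holds with two letters, three modifiers and a fixed core, and it holds for nondeterministic automata. As a consequence, Peano arithmetic cannot prove that all these languages are regular (Proposition 5). Proposition 6 shows that $\varepsilon_0$ is the correct level. The best earlier lower bounds that we know for this class are exponential for nondeterministic automata and doubly exponential for deterministic ones [2].

## 2 Attachment Grammars

Our FSAs may be nondeterministic and may have $\epsilon$-transitions. A DFA is a deterministic FSA. The size of a grammar is the number of symbols in its rules, and a *factor* is a contiguous substring.

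### 2.1 Cores and Modifiers

Let $I$ be a finite set of nonempty strings over an alphabet $\Sigma$. Write $x\le_I y$ if $x$ can be obtained from $y$ by repeatedly deleting factors that belong to $I$.

Given a CFG $C$ over $\Sigma$ with start symbol $S$, the attachment grammar $C[I]$ is obtained by replacing each terminal $c$ in the rules of $C$ by $cM$ and adding

$$S_1\to MS,\qquad M\to\epsilon,\qquad M\to c_1Mc_2M\cdots c_rM\quad(c_1\cdots c_r\in I).$$

Here $M$ is a new nonterminal and $S_1$ is the new start symbol. The nonterminal $M$ generates $L_I=\{y:\epsilon\le_I y\}$, as one sees by considering the deletion that removes the first letter of $y$. Hence

$$L(C[I])=\{y: x\le_I y\text{ for some }x\in L(C)\}.$$

A string *avoids* $I$ if it has no factor in $I$. The set $I$ is *unavoidable* if only finitely many strings over $\Sigma$ avoid it. Our main example is

$$I_K=\{ab,\ a^K,\ b^K\},$$

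which is avoided only by the strings $b^ia^j$ with $i,j<K$.

Suppose that the modifiers have total length at most $n$. The usual pattern-matching DFA, whose states are the proper prefixes of modifiers, accepts the avoiding strings and has at most $n$ states. Unavoidability is therefore testable in polynomial time. When it holds, every avoiding string is shorter than $n$. Also $|\Sigma|\le n$, since every letter must have a power in $I$.

### 2.2 The Greedy Machine

For unavoidable $I$, let $Q$ be the set of avoiding strings, so that $|Q|\le n^n$. The *greedy machine* has states $Q$ and starts at $\epsilon$. On the letter $c$ it moves from $q$ to $qc$ if $qc\in Q$. Otherwise it removes from $qc$ the shortest suffix in $I$, arriving at a prefix of $q$.

A *loop* is a string that leads from some state $q$ back to $q$ without visiting a state shorter than $q$. No letter of $q$ is deleted on the way, so every loop belongs to $L_I$.

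### 2.3 Growth Rates

Put $\mathrm{tower}(0)=1$ and $\mathrm{tower}(i+1)=2^{\mathrm{tower}(i)}$. Similarly, put $\omega_0=1$ and $\omega_{i+1}=\omega^{\omega_i}$. Ordinals below $\varepsilon_0=\sup_i\omega_i$ are written in Cantor normal form. With $\lambda$ ranging over limit ordinals, the standard fundamental sequences are

$$(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta\cdot(n+1),\qquad(\gamma+\omega^\lambda)[n]=\gamma+\omega^{\lambda[n]}.$$

A *Hardy computation* applies the steps

$$(\alpha+1,n)\mapsto(\alpha,n+1),\qquad(\lambda,n)\mapsto(\lambda[n],n)$$

until the ordinal is $0$. We define $F(k)$ to be the number reached from $(\omega_{k+2},k)$. This is the function $F_{\varepsilon_0}$ of [15].

We represent ordinals by balanced strings, with $f(0)=\epsilon$ and

$$f(\omega^{\beta_1}+\cdots+\omega^{\beta_r})=af(\beta_1)b\cdots af(\beta_r)b\qquad(\beta_1\ge\cdots\ge\beta_r).$$

Two standard facts will be used. The lower bound itself needs neither.

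**(F1)** $F$ eventually exceeds every computable function that is provably total in Peano arithmetic (PA). In particular, PA does not prove that $F$ is total [5].

**(F2)** For every strictly increasing primitive recursive $g$ there is a primitive recursive $\psi$ such that, if $\varepsilon_0>\alpha_0>\cdots>\alpha_m$ and $|f(\alpha_i)|\le g^i(n)$ for all $i$, then $g^m(n)\le F(\psi(n))$. This is the length bound for controlled descending sequences [4, 14], combined with the change of base function in [15, Section 4.1.2].

## 3 The Construction

We want a sentence of the core that contains a very long string, and from which no sentence without that string can be obtained by deleting modifiers. A small automaton would allow the long string to be shortened by pumping.

The difficulty is that a CFG cannot copy long strings or check a long computation. Our core does neither. It spells a string one letter at a time, carrying along a *name* for the part spelled so far. The names are built from strings spelled earlier. The table saying which name may follow which is stored in the sentence itself, and we will show that deletions cannot produce a usable false entry.

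### 3.1 Forests and Pruning

We first work over an alphabet consisting of the brackets $a$ (opening) and $b$ (closing) and finitely many other letters, called *atoms*. A *forest* is a string whose brackets are balanced. We view it as a sequence of ordered trees whose nodes are the matched bracket pairs and the atoms. Roots have depth $0$. The *height* of a forest is its greatest nesting of brackets.

We write $x\preceq y$, and call $x$ a *pruning* of $y$, if $x$ is obtained from $y$ by repeatedly deleting an atom or a factor $ab$. In a forest, these steps remove leaves. Surviving nodes therefore keep their parents, their depths and their order.

The *mirror image* $\hat x$ is obtained by reversing $x$ and exchanging $a$ with $b$. Mirroring preserves forests, heights and $\preceq$.

### 3.2 Codes and Names

Fix $k\ge2$, and take three atoms $\mathtt 0$, $\mathtt 1$ and $\ast$. Number the configurations of the Hardy computation from $(\omega_{k+2},k)$ as $(\alpha_d,n_d)$, for $d=k+1,\dots,D$. Then $n_d<d$ throughout, and so $D>F(k)$. Define

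$$x_d=a^d{\ast}\,b^d\quad(0\le d\le k),\qquad x_d=f(\alpha_d)\quad(k<d\le D).$$

The *codes of generation $d$* are the forests $ux_d$ with $u\in\{\mathtt0,\mathtt1\}^{d^2}$. All codes are nonempty and have height at most $k+3$.

List the codes as $y_0,\dots,y_N$ by increasing generation, and within a generation by the lexicographic order of $u$ read backwards. Thus $y_0=\ast$, and $y_N$ begins with $D^2$ atoms. Let $P$ be the set of suffixes of $y_1,\dots,y_N$, including $\epsilon$.

**Proposition 1.** *No code is a pruning of a different code. Moreover, there is an injective naming function*

$$\nu:P\to\{0,\dots,7\}\times\{y_0,\dots,y_N\}$$

*such that $\nu(\epsilon)=(0,y_0)$ and, for $m\ge1$, every suffix of $y_m$ has a name $(t,y_j)$ with $j<m$.*

**Proof:** We first show that $x_d\not\preceq x_e$ for $d<e$. If $d\le k$, this is because $x_e$ has no $\ast$ at depth $d$. For $d>k$, give the atom-free forest $az_1b\cdots az_rb$ the value $\omega^{v_1}\oplus\cdots\oplus\omega^{v_r}$, where $v_i$ is the value of $z_i$ and $\oplus$ is the natural sum. Pruning cannot increase the value, and $f(\alpha)$ has value $\alpha$. The assertion follows from $\alpha_d>\alpha_e$.

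If $ux_d\preceq u'x_e$, then $u$ is a subsequence of $u'$ and $x_d\preceq x_e$. The first relation gives $d\le e$ and the second gives $d\ge e$. Hence $d=e$ and $u=u'$.

For the names, we need $|x_d|\le3\cdot d!$ for $d\ge1$. This is immediate for $d\le k+1$, since $|x_{k+1}|=2k+6$. Induction on the normal form gives $|f(\lambda[n])|\le(n+1)|f(\lambda)|$, so $|x_{d+1}|\le d\,|x_d|$ for $d>k$, and the bound persists. Since $d!\le2^{(d-1)^2}$ and $d^2\le2\cdot2^{(d-1)^2}$, we obtain

$$|x_d|+d^2\le5\cdot2^{(d-1)^2}.$$

The right side is five times the number of codes of generation $d-1$.

The number of distinct nonempty suffixes of the first $r$ codes of generation $d$ is at most

$$|x_d|+\sum_{0\le j<d^2}\lceil r/2^j\rceil\le|x_d|+d^2+2r.$$

If generation $d$ is represented among $y_1,\dots,y_m$, then all of generation $d-1$ lies among $y_0,\dots,y_{m-1}$. Summing over generations, $y_1,\dots,y_m$ have at most $1+5m+2m\le8m$ suffixes. We can therefore process $m=1,2,\dots$ in turn, giving each new suffix of $y_m$ an unused name from $\{0,\dots,7\}\times\{y_0,\dots,y_{m-1}\}$. $\Box$

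### 3.3 The Core Grammar

Let $s$ range over $\{a,b,\mathtt0,\mathtt1,\ast\}$, and let $t,t'$ range over $\{0,\dots,7\}$. We add atoms $\mathsf e$, $\mathsf m_t$, $\mathsf l_{stt'}$ and $\mathsf r_{stt'}$, called *markers*, which brings the number of atoms to 652. The grammar $G_0$ has start symbol $S$ and the rules

$$\begin{array}{ll}
S\to a\,\mathsf e\,E\,b, & E\to{\ast}\,b\,a\,{\ast}\ \mid\ A_t\,\mathsf m_t\,B_t,\\
A_0\to b\,a\,{\ast}, & A_{t'}\to s\,A_t\,\mathsf l_{stt'}\,E,\\
B_0\to{\ast}\,b\,a, & B_{t'}\to E\,\mathsf r_{stt'}\,B_t\,\hat s.
\end{array}$$

Informally, $E$ exhibits the same code at both ends of its yield. The nonterminals $A_t$ spell the left copy, and the $B_t$ spell the right copy.

To return to two letters, list the atoms as $c_1,\dots,c_{652}$ and define a homomorphism by

$$h(a)=a^4,\qquad h(b)=b^4,\qquad h(c_i)=a\;a(ab)^ib\;a(ab)^{652-i}b\;b.$$

Our core $C_0$ is $G_0$ with $h$ applied to its terminals, so that $L(C_0)=h(L(G_0))$. Neither grammar depends on $k$.

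## 4 Formal Properties

We prove the lower bound first. We then give an exact algorithm, and finally consider modifiers without a core.

### 4.1 The Lower Bound

The table mentioned in Section 3 consists of the following trees, which we call *legal blocks*:

- $a\,\hat y\,\mathsf l_{stt'}\,y'\,b$ and $a\,\widehat{y'}\,\mathsf r_{stt'}\,y\,b$, whenever $p,sp\in P$, $\nu(p)=(t,y)$ and $\nu(sp)=(t',y')$;
- $a\,\hat y\,\mathsf m_t\,y\,b$, whenever $(t,y)$ is the name of a code;
- $a\,\mathsf e\,y_N\,b$.

A string has *ends* $(p,q)$ if it begins with $pb$ and ends with $a\hat q$. It is a *chain* with ends $(p,q)$ if it has the form $pb\,\beta\,a\hat q$, where $\beta$ is a possibly empty concatenation of legal blocks.

**Proposition 2.** *There is a forest $w\in L(G_0)$ of height at most $k+4$ such that every $w'\in L(G_0)$ with $w'\preceq w$ has $y_N$ as a factor.*

**Proof:** To construct $w$, we show by induction on $m$ that $E$ derives a chain with ends $(y_m,y_m)$. For $m=0$, use $E\to{\ast}ba{\ast}$.

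Let $m\ge1$. We claim that if $p$ is a suffix of $y_m$ and $\nu(p)=(t,y)$, then $A_t$ derives a chain with ends $(p,y)$ and $B_t$ derives one with ends $(y,p)$. For $p=\epsilon$, use the terminal rules for $A_0$ and $B_0$.

Suppose that the claim holds for $p$, and that $sp$ is a suffix of $y_m$ with $\nu(sp)=(t',y')$. By Proposition 1, $y'$ precedes $y_m$, so $E$ derives a chain with ends $(y',y')$. Then $A_{t'}$ derives a string

$$s\,p\,b\,\beta_1\;a\,\hat y\,\mathsf l_{stt'}\,y'\,b\;\beta_2\,a\,\widehat{y'},$$

which is a chain with ends $(sp,y')$. The argument for $B_{t'}$ is symmetric, and the claim follows. Taking $p=y_m$ and applying $E\to A_t\mathsf m_tB_t$ completes the induction on $m$.

The start rule now gives a sentence

$$w=a\,\mathsf e\,y_N\,b\;\beta\;a\,\widehat{y_N}\,b.$$

It is a forest of height at most $k+4$, and each of its markers is a child of the root of a legal block.

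Now let $w'\preceq w$ belong to $L(G_0)$. We first observe:

> $(\dagger)$ If $w'$ has a factor $a\,\hat y\,c\,y'\,b$, where $y,y'$ are codes and $c\ne\mathsf e$ is a marker, then that factor is a legal block.

Indeed, codes are forests, so the displayed brackets form the parent of $c$. In $w$, that parent is the root of a legal block $a\,\hat z\,c\,z'\,b$. Hence $y\preceq z$ and $y'\preceq z'$. Since all four strings are codes, Proposition 1 gives $y=z$ and $y'=z'$.

Fix any parse tree of $w'$. It need not resemble the parse tree of $w$. We prove the following from the leaves upward:

1. The yield of a node $E$ has ends $(y,y)$ for some code $y$.
2. The yield of a node $A_t$ has ends $(p,y)$ for some $p\in P$ with $\nu(p)=(t,y)$.
3. The yield of a node $B_t$ has ends $(y,p)$ for some $p\in P$ with $\nu(p)=(t,y)$.

The three terminal rules satisfy these statements.

Consider $A_{t'}\to sA_t\mathsf l_{stt'}E$. The yields of its two nonterminals have ends $(p,y)$ and $(y',y')$, with $\nu(p)=(t,y)$. Thus $w'$ contains $a\,\hat y\,\mathsf l_{stt'}\,y'\,b$, which is legal by $(\dagger)$. So some $p_1$ satisfies $\nu(p_1)=(t,y)$ and $\nu(sp_1)=(t',y')$. Injectivity gives $p_1=p$. The whole yield has ends $(sp,y')$, as required. The recursive rule for $B_{t'}$ is symmetric.

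Consider $E\to A_t\mathsf m_tB_t$. The two yields have ends $(p,y)$ and $(y',p')$, with $\nu(p)=(t,y)$ and $\nu(p')=(t,y')$. By $(\dagger)$, the factor $a\,\hat y\,\mathsf m_t\,y'\,b$ is legal. Hence $y=y'$, and $(t,y)$ names a code. By injectivity, $p$ and $p'$ both equal that code, and the whole yield has ends $(p,p)$.

At the root, statement 1 shows that $w'$ begins with $a\,\mathsf e\,y\,b$ for some code $y$. This tree is a pruning of $a\,\mathsf e\,y_N\,b$, the only legal block containing $\mathsf e$. Therefore $y\preceq y_N$, and so $y=y_N$. $\Box$

The encoding in two letters introduces no new prunings.

**Proposition 3.** *If $w$ is a forest, $w'$ is any string, and $h(w')\preceq h(w)$, then $w'\preceq w$.*

**Proof:** The string $h(w')$ is a forest and the images of atoms are balanced, so $w'$ is a forest too. In the image of a forest under $h$, the nodes whose depth is divisible by 4 correspond exactly to the original nodes. A node representing a bracket pair has one child, and has a descendant three levels below it. A node representing an atom has two children and no such descendant.

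The pruning embeds the nodes of $h(w')$ in those of $h(w)$, preserving depth, parents and order. It therefore induces such an embedding of $w'$ in $w$, sending bracket pairs to bracket pairs and atoms to atoms. If $c_i$ is sent to $c_j$, comparison of the two children gives $i\le j$ and $652-i\le652-j$. Hence $i=j$. $\Box$

We can now prove the main result.

**Proposition 4.** *For every $k\ge2$ and $K\ge4k+20$, every FSA accepting $L(C_0[I_K])$ has more than $F(k)$ states. The grammar $C_0[I_K]$ has size $O(K)$.*

**Proof:** The size bound is immediate. Put $L=L(C_0[I_K])$ and take $w$ from Proposition 2. Then $h(w)\in L$. Let $v$ be a shortest pruning of $h(w)$ that belongs to $L$.

The height of $h(w)$ is at most $4(k+4)+3<K$, so no pruning of it contains $a^K$ or $b^K$. The deletions that take $v$ to a sentence of $C_0$ are therefore all deletions of $ab$. That sentence is also a pruning of $h(w)$ in $L$, so it equals $v$ by minimality.

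Thus $v=h(w')$ for some $w'\in L(G_0)$. By Propositions 3 and 2, $w'$ contains $y_N$. Since $y_N$ begins with $D^2$ atoms, $v$ contains $D^2$ consecutive trees.

Suppose that an FSA for $L$ has at most $D^2$ states. An accepting path for $v$ visits the same state at two of the $D^2+1$ boundaries of those trees. Removing the trees between these boundaries gives a shorter pruning of $h(w)$ in $L$, a contradiction. Finally, $D^2>F(k)$. $\Box$

**Proposition 5.** *PA does not prove that, for every $K$, some FSA accepts $L(C_0[I_K])$.*

**Proof:** We used the termination of the Hardy computation only to obtain $D>F(k)$. If the computation is cut off at any index $D>k$ that it reaches, the same proofs show that every FSA for $L(C_0[I_{4k+20}])$ has more than $D^2$ states. In this form the proofs use only ordinary induction and primitive recursive operations on strings and ordinal notations, so they can be carried out in PA.

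PA therefore proves that the existence of such an FSA bounds the length of the computation. If it proved that these FSAs always exist, it would prove $F$ total, contrary to (F1). $\Box$

### 4.2 Exactness

The next proof combines repeated use of Higman's ordering, as in [7], with the residual method of [18, 16].

**Proposition 6.** *There are an algorithm and a primitive recursive function $\psi$ such that, given an attachment grammar $G$ of size $n$ with unavoidable modifiers, the algorithm returns a DFA for $L(G)$ with at most $F(\psi(n))$ states.*

**Proof:** Let $R$ be the set of loops of the greedy machine. It has an FSA with $O(|Q|^2)$ states. For a string $z=c_1\cdots c_r$, put

$$U(z)=R^*c_1R^*\cdots c_rR^*.$$

Since $R\subseteq L_I$, we have $U(z)\subseteq L(G)$ whenever $z\in L(G)$.

For $i=0,1,\dots$, the algorithm computes a DFA for $\bigcup_{j<i}U(w_j)$ and takes $w_i$ to be a shortest sentence of $G$ that this DFA rejects. If there is none, it returns the DFA, which is then exact. Each round is primitive recursive in $G$ and the current DFA. We must bound the whole run.

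*Types.* A *type* is a finite disjoint sum of monomials, and a *monomial* is a finite product $\mathcal A_1^*\times\cdots\times\mathcal A_r^*$, where the $\mathcal A_i$ are types. The empty product is the one-point set $1$. Products of types are expanded by distributivity.

Elements of different summands are incomparable, and products are ordered componentwise. A sequence in $\mathcal A^*$ is below another if it is termwise below a subsequence of the other. The *norm* of an element is the greatest length of a sequence occurring in it at any depth. Regarding $\Sigma$ as a sum of copies of $1$, define

$$\mathcal T_n=1,\qquad\mathcal T_j=(\Sigma\times\mathcal T_{j+1})^*\times(1+\Sigma\times\mathcal T_{j+1})\quad(j<n).$$

Call $z$ *admissible* at a state $q$ if, when $z$ is read from $q$, no state except possibly the last is shorter than $q$. We represent such a $z$ in $\mathcal T_{|q|}$. Cut it after every return to $q$, obtaining a sequence of loops and possibly a nonempty remainder. Each piece has the form $cz'$, where either $z'$ is empty, or $qc$ is a state and $z'$ is admissible there. Represent the piece by $c$ and the representation of $z'$. The empty string is represented by no loops and no remainder, or by the single element of $\mathcal T_n$.

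By downward induction on $|q|$, if the representation of $z$ at $q$ is below that of $\tilde z$, then $\tilde z\in U(z)$. Indeed, matched pieces begin with the same letter, and skipped pieces are loops. Every string is admissible at $\epsilon$. The representations of $w_0,w_1,\dots$ in $\mathcal T_0$ therefore form a *bad* sequence: no term is below a later one.

*Ordinals.* Assign to a monomial the ordinal

$$o(\mathcal A_1^*\times\cdots\times\mathcal A_r^*)=\omega^{\omega^{o(\mathcal A_1)}\oplus\cdots\oplus\,\omega^{o(\mathcal A_r)}},$$

and to a type the natural sum of the ordinals of its monomials. Products of types then correspond to natural products.

For $x\in\mathcal A$ we define a type $\mathcal A/x$ recursively. In a sum, replace the monomial $\mathcal M$ containing $x$ by $\mathcal M/x$. For monomials and sequences, put

$$\Big(\prod_i\mathcal A_i^*\Big)\Big/(x_1,\dots,x_r)=\sum_i\;(\mathcal A_i^*/x_i)\times\prod_{j\ne i}\mathcal A_j^*,$$

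$$\mathcal A^*/(e_1\cdots e_m)=\sum_{i=1}^m(\mathcal A/e_1)^*\times\mathcal A\times(\mathcal A/e_2)^*\times\cdots\times\mathcal A\times(\mathcal A/e_i)^*.$$

The elements not above $x$ map into $\mathcal A/x$ as follows. In a product, choose the first coordinate at which the comparison fails. In a sequence, match $e_1,e_2,\dots$ greedily, cut at the matched terms, and map the remaining terms recursively. By induction, these maps do not increase norms, and an inequality between images implies the same inequality between the originals.

Also by induction, $o(\mathcal A/x)<o(\mathcal A)$. For sequences, this holds because $\omega^{\omega^{o(\mathcal A)}}$ exceeds the ordinal of every factor displayed, and the ordinals below it are closed under natural sum and product. For a monomial $\mathcal M$, each summand has ordinal below $o(\mathcal M)$, which is a power of $\omega$, so their natural sum is below it as well.

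*The bound.* Start with $\mathcal B_0=\mathcal T_0$. Let $\mathcal B_{i+1}=\mathcal B_i/x$, where $x$ is the current image of $w_i$, and map the later terms into $\mathcal B_{i+1}$. They remain a bad sequence. Since $o(\mathcal B_0)>o(\mathcal B_1)>\cdots$, the algorithm stops, say in round $m$.

Let $s_i$ be the maximum of $n$, the size of the expression $\mathcal B_i$, the length of $f(o(\mathcal B_i))$, and the size of the DFA of round $i$. The image of $w_i$ has norm at most $|w_i|$, which is bounded primitive recursively in $s_i$. Hence $s_{i+1}\le g(s_i)$ for a fixed strictly increasing primitive recursive $g$. Moreover, $s_0$ is bounded primitive recursively in $n$. Fact (F2) now gives the required bound on $s_m$. $\Box$

The same exactness can be obtained within the scheme of [12], which we recall. A *stack congruence* is a family of equivalence relations on the stacks at each LR(0) state, preserved by pushing a symbol. Its classes are the states of the unfolded machine, with transition function $\delta$. The *flattening* keeps the terminal transitions. It also has an $\epsilon$-transition from $\delta(p,\alpha)$ to $\delta(p,A)$ whenever $p$ contains the dotted rule $A\to\cdot\,\alpha$. Every flattening accepts all of $L(G)$ [12, Proposition 2].

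**Proposition 7.** *From a CFG $G$ and a DFA for $L(G)$, one can compute a stack congruence of finite index whose flattening accepts exactly $L(G)$.*

**Proof:** For a stack $\sigma$, let $\Phi(\sigma)$ be the set of DFA states reached from the initial state by terminal strings derivable from the symbols of $\sigma$. The set obtained after pushing a symbol $X$ is computable from $\Phi(\sigma)$ and $X$. Equality of $\Phi$ is therefore a computable congruence of finite index.

Whenever the flattening reaches $p$ on input $z$, the DFA state for $z$ belongs to $\Phi(p)$. Terminal transitions clearly preserve this property. So do $\epsilon$-transitions, since $\Phi(\delta(p,\alpha))\subseteq\Phi(\delta(p,A))$ for a rule $A\to\alpha$. The only stack at the final LR(0) state consists of the start symbol, and its set $\Phi$ contains only accepting states. $\Box$

### 4.3 Modifiers without a Core

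The languages $L_I$ have grammars with the single nonterminal $M$, and are the pure unitary languages of [7]. Their cost is much smaller than $F$, but is still not elementary.

Let $\Pi$ be the set of pairs $(u,v)$ of nonempty strings with $uv\in I$. For $\pi=(u_1,v_1)\cdots(u_m,v_m)\in\Pi^*$, put

$$\mathrm{left}(\pi)=u_1\cdots u_m,\qquad\mathrm{right}(\pi)=v_m\cdots v_1.$$

Then

$$xy\in L_I\iff\mathrm{left}(\pi)\le_Ix\text{ and }\mathrm{right}(\pi)\le_Iy\text{ for some }\pi\in\Pi^*.\tag{1}$$

The implication from right to left is clear. For the converse, build $xy$ from $\epsilon$ by insertions. An insertion on one side of the cut leaves $\pi$ unchanged, and an insertion across the cut appends a pair to it.

**Proposition 8.** *If $I$ is unavoidable and has total length $n$, then $L_I$ has a DFA with at most $\mathrm{tower}(O(n))$ states.*

**Proof:** Given $xy\in L_I$, take a shortest $\pi$ satisfying (1). Run the greedy machine separately on $\mathrm{left}(\pi)$ and $\mathrm{right}(\pi)$. An occurrence of a factor of $\pi$ determines a segment of each run, endpoints included. Its *weight* is the sum of the least state lengths in the two segments.

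Let $b_r$ be the greatest length of a factor of weight at least $r$, or $0$ if there is none. Then $b_{2n}=0$ and $b_0=|\pi|$.

Take a factor of weight exactly $r$, and cut it into windows of length $b_{r+1}+1$, leaving a shorter remainder. Each window has weight $r$, so it attains both minima of the whole factor.

Suppose that two windows are equal as strings over $\Pi$, and that in each run their segments begin in the same state. Remove from $\pi$ the first window and everything between the two. This changes $\mathrm{left}(\pi)$ from $XWYWZ$ to $XWZ$, where $W$ is the left string of either window. Split $W=W_1W_2$ at a point where the minimum is attained. The change amounts to deleting $W_2YW_1$, which is a loop. The same reasoning applies to $\mathrm{right}(\pi)$. The shorter sequence thus satisfies (1), a contradiction.

Consequently

$$b_r\le(b_{r+1}+1)\big(n^{b_{r+1}+1}|Q|^2+1\big).$$

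It follows that $|\pi|\le B$ for some $B\le\mathrm{tower}(O(n))$ independent of $x$ and $y$. By (1), the set of continuations of $x$ in $L_I$ is determined by

$$\{\pi:|\pi|\le B,\ \mathrm{left}(\pi)\le_Ix\}.$$

There are at most $\mathrm{tower}(O(n))$ such sets. $\Box$

**Proposition 9.** *For every $k\ge1$ there is an unavoidable set $I$ of total length $O(k^2)$, over $O(k)$ letters, such that every FSA for $L_I$ has at least $\mathrm{tower}(k)$ states.*

**Proof:** Take ten digits, of level $0$, and brackets $(_i$, $)_i$, $[_i$, $]_i$ of level $i$ for $1\le i\le k$. Let $W_0$ be the set of digits. Let $W_i$ consist of the strings

$$(_i\,z_1\,)_i\ [_i\,z_2\,]_i\ (_i\,z_3\,)_i\ \cdots\ (_i\,z_m\,)_i\qquad(m\text{ odd},\ z_j\in W_{i-1}).$$

Such a string is a sequence of *cells*, alternately round and square. Put $Z_0=W_0$ and $Z_i=(_i\,Z_{i-1}\,)_i$. A cell of level $i$ is *simple* if its content belongs to $Z_{i-1}$. We define three sets:

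- $J_1$ contains every simple round cell followed by a simple square cell of the same level.
- $J_2$ contains every simple square cell followed by a simple round cell of the same level.
- $J_0$ contains the two-letter strings that occur in no member of $W_k$, and the mismatched strings $(_i\,z\,]_i$ and $[_i\,z\,)_i$ with $z\in Z_{i-1}$.

Add a barred copy of each letter, and let $\bar z$ be $z$ reversed and barred. With $c,d$ ranging over unbarred letters, put

$$I=J_0\cup J_1\cup\overline{J_0\cup J_2}\cup\{c\bar c\}\cup\{\bar c d\}.$$

Each $Z_i$ has ten members, of length $2i+1$, so $I$ has total length $O(k^2)$.

*Unavoidability.* A string avoiding $I$ consists of an unbarred part followed by a barred part. By König's lemma, it suffices to show that no infinite unbarred string avoids $J_0\cup J_e$, for $e=1$ or $2$.

In such a string, every opening bracket of level $i$ begins a simple cell. For $i=1$ this is forced by $J_0$. For $i>1$, the next letter is $(_{i-1}$, which begins a simple cell by induction. If that cell were followed by $[_{i-1}$, we would obtain three consecutive simple cells, round, square and round, containing members of both $J_1$ and $J_2$. It is therefore followed by a closing bracket of level $i$, and $J_0$ forces that bracket to match.

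Now let $i$ be the highest level occurring infinitely often. Digits cannot be adjacent, so $i\ge1$. Eventually every closing bracket of level $i$ is followed by an opening bracket of that level and the other shape. The string thus ends in alternating simple cells, and contains a member of $J_e$. This is a contradiction.

*The bound.* Deletions from $J_1$ and $J_2$ preserve $W_i$, and members of $J_0$ do not occur in $W_i$. For $x,y\in W_i$, say that $x$ *meets* $y$ if some $z$ satisfies $z\le_{J_1}x$ and $z\le_{J_2}y$. The only modifiers with an unbarred first part and a barred second part are the strings $c\bar c$. Hence (1) gives

$$x\bar y\in L_I\iff x\text{ meets }y.$$

We construct sets $X_i\subseteq W_i$ in which $x$ meets $y$ only when $x=y$. Start with $X_0=W_0$. Given $X_{i-1}$, let $m$ be the largest odd number with $2m\le|X_{i-1}|$, and choose $m$ disjoint pairs of its members. Let $X_i$ consist of the $2^m$ strings with $m$ cells whose $j$th content comes from the $j$th pair.

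Suppose that $x,y\in X_i$ meet in $z$. Each top-level cell of $z$ descends from a cell of $x$ and a cell of $y$ whose contents meet. Those contents are equal by induction, so the two cells have the same index. Thus the same indices survive in $x$ and in $y$.

Deletions from $J_1$ remove cells in pairs $\{2j-1,2j\}$, and never remove cell $m$. Deletions from $J_2$ remove cells in pairs $\{2j,2j+1\}$. Since cell $m$ survives, so does cell $m-1$, hence cell $m-2$, and so on. All cells survive, and $x=y$.

The sizes $|X_i|$ are even, with $|X_0|=10$ and $|X_i|\ge2^{|X_{i-1}|/2-1}$. By induction, $|X_i|\ge2\,\mathrm{tower}(i)+8$.

Finally, we use the fooling-set argument [3]. In an FSA for $L_I$, choose an accepting path for each $x\bar x$ with $x\in X_k$. The states at their midpoints are distinct, since otherwise some $x\bar y$ with $x\ne y$ would be accepted. $\Box$

## 5 Informal Analysis

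The gap between Propositions 4 and 8 has a simple explanation. Without a core, a complete constituent on one side of a cut can always be deleted. Only the linear sequence of modifiers crossing the cut matters, and the greedy machine has too few levels to support more than a tower of exponentials. Constituents of a core cannot in general be deleted. They can certify the names that hold a larger constituent together, and that constituent then supplies further names. The process continues at the same bracket height for as long as new incomparable codes are available.

The Pereira–Wright algorithm produces automata of at most triply exponential size [11]. It is therefore inexact on all but finitely many members of both our families, as is every method with elementary output size. By Propositions 6 and 7, a different stack congruence restores exactness. By Proposition 4 and (F1), no choice of congruence or pushdown acceptor does so within a bound provably total in PA.

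Pereira and Wright also suggest approximating a fixed grammar and composing the result with a varying transducer. Our main example has that form. The grammar $C_0$ is fixed, and by Proposition 8 the insertion of modifiers from $I_K$ can be performed by a transducer with at most $\mathrm{tower}(O(K))$ states. For $K=4k+20$, the composition can be exact only if the approximation of $C_0$ already has $F(k)/\mathrm{tower}(O(k))$ states.

These are worst-case statements about unrestricted attachment. They do not predict the behavior of the grammars used in speech recognition.

## 6 Related Work and Conclusions

The closest earlier work is that of Ehrenfeucht, Haussler and Rozenberg [7]. They proved that $\le_I$ is a well-quasi-order exactly when $I$ is unavoidable, and derived regularity from this. Our bounds measure the automata whose existence their theorem asserts. When the modifiers are all the single letters, the language is the superword closure of the core. Bachmeier, Luttenberger and Schlund [2] show that its worst-case DFA size is doubly exponential, while exponential size suffices for an FSA. Pighizzini and Prigioniero [13] obtain optimal bounds of the same two orders for non-self-embedding grammars.

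For arbitrary CFGs of regular languages, Meyer and Fischer [10] showed that no recursive bound exists. Their examples encode Turing machine computations, so any recursive growth rate can be exceeded by selecting suitable machines. In the class studied here, regularity follows from a polynomial-time test that does not inspect the core, and the class itself determines the growth rate.

The representation of ordinals by trees is that of Kirby and Paris [9]. Schütte and Simpson [17] connected gap embeddings of strings with independence from PA. Haase, Schmitz and Schnoebelen [8] proved verification problems complete at level $\varepsilon_0$ for channel systems with a related priority ordering. Their lower bound performs Hardy computations using queues. The new ingredient here is the naming construction, which forces comparable growth with one fixed CFG. It contrasts with the theorem of Anand and Zetzsche [1] that *downward* closures of context-free languages under the priority ordering have doubly exponential automata.

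Two questions remain. For modifiers alone, the height of the tower lies between $\Omega(\sqrt n)$ and $O(n)$, and we have not determined it more closely. We also do not know which linguistically natural restrictions on attachment sites would keep the examples of Church and Patil while guaranteeing exact automata of elementary size.

## References

[1] A. Anand and G. Zetzsche. Priority downward closures. In *CONCUR*, 2023. arXiv:2307.07460.

[2] G. Bachmeier, M. Luttenberger, and M. Schlund. Finite automata for the sub- and superword closure of CFLs: descriptional and computational complexity. In *LATA*, 2015. arXiv:1410.2737.

[3] J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters*, 43:185–190, 1992.

[4] W. Buchholz, A. Cichon, and A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Mathematical Logic Quarterly*, 40:273–286, 1994.

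[5] W. Buchholz and S. Wainer. Provably computable functions and the fast growing hierarchy. In *Logic and Combinatorics*, Contemporary Mathematics 65, pages 179–198, 1987.

[6] K. W. Church and R. Patil. Coping with syntactic ambiguity or how to put the block in the box on the table. *Computational Linguistics*, 8(3–4):139–149, 1982.

[7] A. Ehrenfeucht, D. Haussler, and G. Rozenberg. On regularity of context-free languages. *Theoretical Computer Science*, 27(3):311–332, 1983.

[8] C. Haase, S. Schmitz, and Ph. Schnoebelen. The power of priority channel systems. *Logical Methods in Computer Science*, 10(4), 2014. arXiv:1301.5500.

[9] L. Kirby and J. Paris. Accessible independence results for Peano arithmetic. *Bulletin of the London Mathematical Society*, 14:285–293, 1982.

[10] A. R. Meyer and M. J. Fischer. Economy of description by automata, grammars, and formal systems. In *12th Symposium on Switching and Automata Theory*, pages 188–191, 1971.

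[11] M.-J. Nederhof. Practical experiments with regular approximation of context-free languages. *Computational Linguistics*, 26(1):17–44, 2000.

[12] F. C. N. Pereira and R. N. Wright. Finite-state approximation of phrase-structure grammars. arXiv:cmp-lg/9603002, 1996.

[13] G. Pighizzini and L. Prigioniero. Non-self-embedding grammars and descriptional complexity. *Fundamenta Informaticae*, 180, 2021.

[14] S. Schmitz. Complexity bounds for ordinal-based termination. In *Reachability Problems*, LNCS 8762, pages 1–19, 2014.

[15] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory*, 8(1), 2016. arXiv:1312.5686.

[16] S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. In *ICALP*, 2011.

[17] K. Schütte and S. G. Simpson. Ein in der reinen Zahlentheorie unbeweisbarer Satz über endliche Folgen von natürlichen Zahlen. *Archiv für mathematische Logik und Grundlagenforschung*, 25:75–89, 1985.

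[18] S. G. Simpson. Ordinal numbers and the Hilbert basis theorem. *Journal of Symbolic Logic*, 53(3):961–974, 1988.

[19] J. S. Ullian. Partial algorithm problems for context free languages. *Information and Control*, 11, 1967.
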